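# Multi-Packet Reception Capability of Compute-and-Forward: The High-SNR Rayleigh Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Compute-and-forward (C&F) and successive compute-and-forward (SCF) have been proposed as multi-packet reception (MPR) techniques for CSMA. We ask how many simultaneous packets they can resolve. The setting is i.i.d. Rayleigh fading, a fixed number $K$ of receive antennas, a common message rate, and the standard achievable-rate formulas. At a fixed rate and as $\mathsf{SNR}\to\infty$, both receivers have a sharp threshold asymptotic to $K\ln\mathsf{SNR}/\ln\ln\mathsf{SNR}$. We locate each threshold to within $o(1)$ and find that the two differ by exactly one packet. These results follow from a Poisson approximation for the decodable integer combinations. We then evaluate the peak mean-field throughput of persistent CSMA. At a fixed rate, SCF outperforms successive interference cancellation by an unbounded factor, but attains a vanishing fraction of the throughput of joint decoding. With the rate optimized, C&F and SCF both deliver $C-(3^{1/3}+o(1))(C\ln C)^{2/3}$ nats per symbol, where $C=K\ln\mathsf{SNR}$.

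**Keywords:** Multi-packet Reception, Compute-and-Forward, CSMA, Poisson Approximation, Random Lattices

## 1. Introduction

Ashrafi, Feng and Roy [1] describe a CSMA receiver by the probabilities $q_L$ that it recovers all of $L$ simultaneous packets. They tabulate $q_L$ for $L\le3$ for four receivers: successive interference cancellation (SIC), C&F, SCF and joint decoding (JD). In their table SCF is well ahead of SIC, somewhat ahead of C&F, and fairly close to JD.

The peak throughput of CSMA depends on the value of $L$ at which $q_L$ drops. For C&F and SCF this value is not a design parameter. It is set by how well the channel can be approximated by integer vectors. In this paper we determine it for Rayleigh fading at high SNR, with $K$ receive antennas. At SNR $S$ and a message rate of $R$ nats, the governing quantity is

$$
\nu_L\triangleq\frac{(\pi e^{-R})^L\,S^K}{4\,(L-K)!}. \tag{1}
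$$

Our contributions are the following, with $K$ fixed throughout.

- As $L\to\infty$, uniformly in $S$ and in rates bounded away from zero, $q_L^{\sf SCF}=1-e^{-\nu_L}+o(1)$. With probability tending to one, SCF decodes either every packet or no equation at all. This justifies the "all-or-nothing" model of [1] for SCF in this limit.
- In the same limit, $q_L^{\sf CF}$ jumps from $0$ to $1$ at $\nu_L=L$.
- At a fixed rate and as $S\to\infty$, the thresholds in $L$ are asymptotic to $K\ln S/\ln\ln S$ and differ by one packet.
- We obtain the high-SNR peak mean-field throughput of all four receivers at a fixed rate, and a two-term expansion for C&F and SCF at the best rate.

## 2. Related Work

C&F is due to Nazer and Gastpar [2]. The multi-antenna receiver is the integer-forcing receiver of [3], and its successive version was analyzed in [4]. Ordentlich, Erez and Nazer [5] showed that the $L$ best independent computation rates add up to the sum capacity within $O(L\log L)$. That guarantee concerns unequal rates that depend on the channel. High-SNR results such as [3, 6] keep $L$ fixed, and the symmetric rate under Rayleigh fading was bounded and simulated in [7].

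The closest work is by Shmuel, Cohen and Gurewitz [8, 9]. They showed that at fixed SNR the best equation degenerates to a single packet as $L\to\infty$. We let $L$ and the SNR grow together and locate the transition between these two regimes. On the protocol side, Goseling, Gastpar and Weber [10] studied random access with C&F for equal channel gains. The throughput of an ideal receiver that resolves up to $M$ packets was studied in [11].

For lattices drawn from Haar measure, Poisson statistics of short vectors go back to Rogers [12]. They were developed by Södergren [13, 14], Kim [15] and Klartag [16]. These results suggest the form of our answer but do not apply to it, because the channel lattice has only $KL$ random complex parameters in dimension $L$. Björklund and Gorodnik [17] obtain Poisson laws for lattices of Diophantine type in fixed dimension. Our main technical step is a Poisson approximation for the channel lattice in growing dimension. Its tools are transference [18] and Gaussian smoothing of lattices [19].

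## 3. System Model

### 3.1 Channel Model

There are $L$ active single-antenna users. The channel matrix $H\in\mathbb C^{K\times L}$ has i.i.d. $\mathcal{CN}(0,1)$ entries and is known only to the receiver. Put $\Omega=I+SH^*H$ and $D=\det\Omega$. The normalized effective noise of an equation with coefficient row $a\in\mathbb Z[i]^L$ is

$$
Q(a)=a\Omega^{-1}a^*=\min_{b\in\mathbb C^K}\big(\|b\|^2/S+\|a-bH\|^2\big). \tag{2}
$$

The equation is *decodable* if $a\neq0$ and $Q(a)<e^{-R}$. Decodable equations therefore correspond to the nonzero vectors of length less than one in the lattice

$$
\Lambda=\{e^{R/2}a\Omega^{-1/2}:a\in\mathbb Z[i]^L\}.
$$

### 3.2 MPR Techniques

We restate the rate conditions of [1, Section 5.1] geometrically, with Gaussian-integer coefficients as is usual for complex channels.

**Definition 1 (Successful reception).**

- *C&F* succeeds if $\Lambda$ contains $L$ linearly independent vectors of length less than one.
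- *SCF* succeeds if $\Lambda$ contains independent vectors $x_1,\dots,x_L$, each at distance less than one from the complex span of its predecessors. These distances are $e^{R/2}$ times the Cholesky diagonal entries used in [1].
- *SIC* succeeds if this holds with coefficient rows forming a permutation matrix.
- *JD* succeeds if $\ln\det(I+SH_JH_J^*)>|J|R$ for every nonempty set $J$ of columns.

We write $q_L$ for the success probability. For every receiver, $q_L$ is nondecreasing in $S$ and nonincreasing in $L$. For the lattice receivers this follows from (2), since neither raising $S$ nor deleting a user's coordinate increases $Q$. After a deletion, one discards the equation that becomes dependent on its predecessors.

### 3.3 Persistent CSMA

Let a busy period last a fixed number $\tau\ge1$ of slots, and put $p_\gamma(L)=e^{-\gamma}\gamma^L/L!$. With no cutoff imposed on $L$, the mean-field throughput of [1] at attempt rate $\gamma$ is

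$$
f(\gamma)=\frac{\sum_{L\ge1}Lq_L\,p_\gamma(L)}{e^{-\gamma}+\tau(1-e^{-\gamma})}.
$$

**Definition 2 (Peak throughput).** $T\triangleq\tau\sup_{\gamma>0}f(\gamma)$.

Thus $T$ counts packets per $\tau$ slots, and $RT$ counts nats per symbol if the fixed per-packet overhead is ignored.

## 4. Success Probability Analysis for C&F and SCF

### 4.1 Poisson Approximation

Let $\Xi$ contain one vector from each class $\{\pm x,\pm ix\}$ of nonzero vectors of $\Lambda$. Let $\mathcal N$ be the number of points of $\Xi$ of length less than one, and write $\hat x=x/\|x\|$. We begin with a first-moment bound.

**Lemma 1.** *Let $S\ge1$, $0<r\le1$ and $L>K$. The expected number of $a\in\mathbb Z[i]^L$ with $Q(a)<r$ and $\|a\|=1$ is at most $4L^Kr^{L-K}$. As $L\to\infty$, uniformly in $r$ and $S$, the expected number with $Q(a)<r$ and $\|a\|>1$ is at most*

$$
2^{-L+o(L)}r^{L-K}+O(L^K)\frac{(\pi r)^LS^K}{(L-K)!}.
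$$

*Proof.* See Appendix A. ∎

In particular, for large $L$,

$$
q_L^{\sf CF}\le q_L^{\sf SCF}\le\Pr(\mathcal N\ge1)=O(L^K)\big(e^{-R(L-K)}+\nu_L\big). \tag{3}
$$

Now fix $R_0>0$ and consider the critical regime

$$
L\to\infty,\qquad R\ge R_0,\qquad L^{-1}\le\nu_L\le L^2. \tag{4}
$$

Here $S\to\infty$, by (1). We write $c$ for positive constants and $\mathsf{qp}$ for quasi-polynomial factors $\exp((\ln L)^{O(1)})$. Both may change from line to line.

The real covolume of $\Lambda$ is $e^{LR}/D$. Given $H$, let $\Pi$ be a Poisson process on $\mathbb C^L$ of intensity $De^{-LR}/4$. Its mean count in the unit ball is $\nu_H=\pi^Le^{-LR}D/(4L!)$.

To discard atypical channels, let $\omega(H)$ equal $1$ when $\|HH^*/L-I\|\le L^{-1/4}$, equal $0$ when this norm exceeds $2L^{-1/4}$, and interpolate linearly. Bernstein's inequality gives $\Pr(\omega<1)\le e^{-c\sqrt L}$. Where $\omega>0$ we have $\nu_H=(1+O(L^{-1/4}))\nu_L$. Put $\tilde E[\,\cdot\,]=E[\omega(H)\,\cdot\,]$ and

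$$
\kappa=1+(\ln L)^2/L.
$$

**Definition 3 (Admissible function).** A complex function $\psi(x_1,\dots,x_k)$ is *admissible* if:

- it is a function of the Gram matrix, with supremum and Lipschitz constant at most $\mathsf{qp}$;
- it is unchanged when any $x_j$ is multiplied by a scalar of modulus one;
- it vanishes unless $\|x_j\|^2\le\kappa$ for all $j$.

**Proposition 2.** *The following hold in regime (4).*

*(a) If $k\le(\ln L)^2$ and $\psi$ is admissible, then, with sums over ordered $k$-tuples of distinct points,*

$$
\Big|\tilde E\sum_{\Xi}\psi-\tilde E\sum_{\Pi}\psi\Big|\le e^{-c\sqrt L}.
$$

*(b) With probability at least $1-e^{-c\sqrt L}$, every set of at most $L^{1/4}$ points of $\Xi$ with $\|x\|^2\le\kappa$ is linearly independent.*

*Proof.* See Appendix B. ∎

Let $w$ be the trapezoidal function that equals $1$ on $[0.6,\,1-L^{-2}]$ and vanishes outside $(0.5,1)$. The indicator of the unit ball lies between $w(\|x\|^2)$ and a Lipschitz cutoff supported on $\|x\|^2\le1+L^{-2}$. Both have integral $(1+O(1/L))\pi^L/L!$. Hence, for fixed $k$,

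$$
\tilde E\big[\mathcal N(\mathcal N-1)\cdots(\mathcal N-k+1)\big]=(1+o(1))\nu_L^k,
\qquad
\tilde E\Big[\mathcal N-\sum_{x\in\Xi}w(\|x\|^2)\Big]=o(\nu_L). \tag{5}
$$

### 4.2 Success Probability of SCF

SCF needs at least one decodable equation. We show that one is almost always enough.

**Theorem 3.** *Fix $K$ and $R_0>0$. As $L\to\infty$, uniformly in $S>0$ and $R\ge R_0$,*

$$
q_L^{\sf SCF}=1-e^{-\nu_L}+o(1),\qquad \Pr(\mathcal N\ge1\text{ and SCF fails})\to0.
$$

*Proof.* By passing to subsequences and using monotonicity in $S$, we may assume that $\nu_L\to\nu\in(0,\infty)$. By (5), $\mathcal N$ converges in law to a Poisson variable of mean $\nu$. It remains to prove the second assertion.

Start with $W=\{0\}$. As long as some lattice vector outside $W$ is at distance less than one from $W$, adjoin it to the subspace $W$. The final subspace satisfies

$$
y\in\Lambda,\quad \operatorname{dist}(y,W)<1\ \Longrightarrow\ y\in W. \tag{6}
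$$

Let $d=\dim W$. SCF succeeds if $d=L$.

*Step 1: with high probability, $\mathcal N\ge1$ implies $d\ge10\ln L$.* Define

$$
v(x,y)=w(\|y\|^2/\kappa)\,w\big(\operatorname{dist}(y,\mathbb Cx)^2\big),\qquad Y_x=\sum_{y\in\Xi\setminus\{x\}}v(x,y).
$$

Let $V$ be $\int v(x,y)\,dy$ divided by the volume of the unit ball. It does not depend on $x$. Write $y=\zeta\hat x+y'$ with $y'\perp x$. Then $v=1$ on the cylinder

$$
|\zeta|^2\le(\ln L)^2/(2L),\qquad 2/3\le\|y'\|^2\le1-L^{-2}.
$$

Its volume is $(\tfrac12+o(1))(\ln L)^2\pi^L/L!$, so $(\ln L)^2/3\le V\le\kappa^L$.

Put $\mu=\nu_LV$. The sum $\sum_xw(\|x\|^2)(Y_x-\mu)^2$ expands into admissible sums over one, two and three distinct points. Proposition 2(a) and the Poisson variance formula give

$$
\tilde E\sum_xw(\|x\|^2)(Y_x-\mu)^2\le\tilde E\Big[\nu_H\big(\nu_HV+(\nu_H-\nu_L)^2V^2\big)\Big]+o(1)=o(\mu^2).
$$

By (5), with high probability every decodable $x$ has $w(\|x\|^2)\ge1/2$. Markov's inequality then gives $Y_x\ge\mu/2$ for all such $x$, with high probability.

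By (6), a decodable $x$ lies in $W$, and so does every $y\in\Xi$ with $v(x,y)>0$. Proposition 2(b) yields $d\ge\min(\mu/2,\lfloor L^{1/4}\rfloor)\ge10\ln L$.

*Step 2: with high probability, no subspace with $10\ln L\le d<L$ satisfies (6).* Put

$$
\eta=\frac{8\ln L}{L},\qquad u(y)=w\Big(\frac{\|y\|^2}{1+\eta}\Big),\qquad n=\nu_L(1+\eta)^L\sim\nu L^8.
$$

Let $U(y)=(\hat y^*\hat y)^{\otimes2}$, let $\bar U$ be its average over the sphere, and set $\Delta=\sum_{y\in\Xi}u(y)(U(y)-\bar U)$. The usual frame-potential identity reads

$$
\|\Delta\|_F^2=\sum_{y,y'}u(y)u(y')\Big(|\langle\hat y,\hat y'\rangle|^4-\frac2{L(L+1)}\Big).
$$

For $\Pi$, the off-diagonal terms have mean zero. Proposition 2(a) therefore gives $\tilde E\|\Delta\|_F^2\le2n$. It also gives the first two moments of $\sum u(y)$. So, with high probability,

$$
\|\Delta\|_F\le\sqrt{nL},\qquad \sum_yu(y)\ge n/2.
$$

On this event, suppose that such a subspace $W$ exists, and let $P$ be the orthogonal projection onto it. Define

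$$
h(y)=\big(\|\hat yP\|^2-\eta\big)\big(1-\|\hat yP\|^2\big)=\big\langle U(y),(P-\eta I)\otimes(I-P)\big\rangle.
$$

Let $y\in\Xi$ have $u(y)>0$. If $y\in W$, then $h(y)=0$. Otherwise (6) gives $\|\hat yP\|^2\le1-1/(1+\eta)\le\eta$. In both cases $h(y)\le0$.

For a uniform direction, $\|\hat yP\|^2$ has the $\mathrm{Beta}(d,L-d)$ law. The spherical average of $h$ is thus

$$
\frac{L-d}{L}\Big(\frac d{L+1}-\eta\Big)\ge L^{-2}.
$$

Since $\|(P-\eta I)\otimes(I-P)\|_F\le L$, we obtain

$$
0\ge\sum_yu(y)h(y)\ge\frac n{2L^2}-L\sqrt{nL}>0
$$

for large $L$, a contradiction. The two steps together prove the theorem. ∎

Theorem 3 also gives the law of the symmetric rate $R^{\sf SCF}_{\sf sym}$, the supremum of the rates at which SCF succeeds. Put $a_L=\ln\big(\pi^LS^K/(4(L-K)!)\big)$ and suppose that $\liminf a_L/L>0$. Then $LR^{\sf SCF}_{\sf sym}-a_L$ converges to the standard Gumbel law. The gap to the sum capacity $\ln D$ is $\ln(L!/\pi^L)+O(1)$ in probability.

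### 4.3 Success Probability of C&F

C&F needs at least $L$ decodable equations. We show that a small proportional surplus guarantees full rank with high probability.

**Theorem 4.** *Fix $K$, $R_0>0$ and $\epsilon\in(0,1)$. As $L\to\infty$, uniformly in $S>0$ and $R\ge R_0$,*

$$
q_L^{\sf CF}=\begin{cases}o(1)&\text{if }\nu_L\le(1-\epsilon)L,\\ 1-O(L^{-2})&\text{if }\nu_L\ge(1+\epsilon)L.\end{cases}
$$

*Proof.* By monotonicity we may take $\nu_L=(1\pm\epsilon)L$. By (5), $\mathcal N/\nu_L\to1$ in probability, which proves the first case.

For the second case, consider the $L\times L$ matrix

$$
F=\sum_{x\in\Xi}w(\|x\|^2)\,\hat x^*\hat x,
$$

and define $F_\Pi$ likewise. C&F succeeds if $F$ is nonsingular. Proposition 2 controls far fewer than $L$ points at a time, so we detect a zero eigenvalue with a polynomial of logarithmic degree.

We first bound the spectrum of $F_\Pi$. Given $H$ with $\omega(H)>0$, except with probability $e^{-cL}$, it lies between sums of $\lceil(1+\epsilon/2)L\rceil$ and of $3L$ independent uniform rank-one projections. For fixed $\theta>1$, the extreme singular values of a $\lceil\theta L\rceil\times L$ standard complex Gaussian matrix, divided by $\sqrt L$, converge to $\sqrt\theta\pm1$ [20]. By Gaussian concentration, they and the row norms deviate by a fixed multiple of $\sqrt L$ with probability at most $e^{-cL}$.

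Hence there are constants $0<b_0<b_1$, depending only on $\epsilon$, such that the spectrum of $F_\Pi$ lies in $[b_0,b_1]$ except with probability $e^{-cL}$.

Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$, and put

$$
p(z)=\mathrm{Ch}_j\Big(\frac{b_0+b_1-2z}{b_1-b_0}\Big)^2.
$$

Choose $j=O(\ln L)$ so that $p(0)\ge L^3$. Then $p\ge0$ on $\mathbb R$, $p\le1$ on $[b_0,b_1]$, and the coefficients of $p$ are $L^{O(1)}$.

The norm of $F_\Pi$ is at most a Poisson variable of mean $O(L)$, so $\tilde E(\operatorname{tr}p(F_\Pi))^2\le\mathsf{qp}$. Applying Cauchy–Schwarz on the exceptional event gives $\tilde E\operatorname{tr}p(F_\Pi)\le L+o(1)$.

For $1\le k\le2j$,

$$
\operatorname{tr}F^k=\sum_{x_1,\dots,x_k}\ \prod_{l=1}^kw(\|x_l\|^2)\,\hat x_l\hat x_{l+1}^*,\qquad x_{k+1}=x_1.
$$

Grouping the terms by which points coincide gives at most $k^k\le\mathsf{qp}$ admissible sums over distinct points. By Proposition 2(a), $\tilde E\operatorname{tr}p(F)\le L+1$.

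A singular $F$ has $\operatorname{tr}p(F)\ge L^3$. Its probability is therefore at most $(L+1)/L^3+\Pr(\omega<1)=O(L^{-2})$. ∎

### 4.4 MPR Capability

Fix $R$, and extend (1) to real $L\ge K$ by the gamma function. For large $S$, the equation $\nu_m=1$ has a unique root $m>K$:

$$
4\,\Gamma(m-K+1)\,(e^R/\pi)^m=S^K,\qquad m\sim\frac{K\ln S}{\ln\ln S}. \tag{7}
$$

**Corollary 5.** *Fix $K$, $R>0$ and $\epsilon>0$, and let $S\to\infty$. Uniformly in $L$,*

$$
q_L^{\sf SCF}\to\begin{cases}1&L\le m-\epsilon,\\0&L\ge m+\epsilon,\end{cases}
\qquad
q_L^{\sf CF}\to\begin{cases}1&L\le m-1-\epsilon,\\0&L\ge m-1+\epsilon.\end{cases}
$$

*Proof.* The derivative of $\ln\nu_L$ in $L$ is $-\ln L+O(1)$. Hence $\nu_{m+u}=m^{-u}e^{O(1)}$ for bounded $u$. Apply Theorems 3 and 4 at the integer of each range that is nearest to the threshold, and use monotonicity in $L$. ∎

When $m$ stays away from the integers, both receivers therefore approach the ideal $M$-packet receiver. We have $M=\lfloor m\rfloor$ for SCF and $M=\lfloor m\rfloor-1$ for C&F.

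## 5. C&F-Based CSMA vs SIC and Joint Decoding

### 5.1 Comparison with the Ideal Receiver

Let $t_M$ be the value of $T$ when $q_L=\mathbf 1\{L\le M\}$, with $t_0=0$. The quantity $\tau f(\gamma)$ is a combination of the numbers $Lq_L$, $L\ge1$, with nonnegative weights of total less than one. So for every $M$,

$$
q_Mt_M\le T\le t_M+\sup_{L>M}Lq_L. \tag{8}
$$

**Lemma 6.** *We have $t_M<M$ for all $M\ge1$. As $M\to\infty$,*

$$
t_M=M-(1+o(1))\sqrt{M\ln M},\qquad t_{M+1}-t_M\to1.
$$

*Moreover, for large $M$ there is $\gamma_M$ such that $\sum_{L\le M}Lp_{\gamma_M}(L)=t_M+o(1)$ and the last two terms of this sum total at most $3$.*

*Proof.* See Appendix C. ∎

Put $C=K\ln S$. Success of JD implies $D>e^{LR}$. So does success of SCF, because the product of its $L$ squared distances is $e^{LR}|\det A|^2/D$ for a nonsingular Gaussian-integer matrix $A$. The inequalities of Markov and Hadamard give

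$$
\max\big(q_L^{\sf SCF},q_L^{\sf JD}\big)\le(1+SL)^Ke^{-LR}. \tag{9}
$$

Conversely, the least squared singular value of a $K\times K$ standard complex Gaussian matrix is exponential with mean $1/K$ [21]. With probability at least $1-K/L$, it exceeds $L^{-K-1}$ for every choice of $K$ columns of $H$. On this event, $\ln\det(I+SH_JH_J^*)\ge\min(|J|,K)\ln(SL^{-K-1})$ for all $J$. Hence

$$
q_L^{\sf JD}\ge1-K/L\qquad\text{if }L\ge K\text{ and }LR<C-K(K+1)\ln L. \tag{10}
$$

### 5.2 Throughput at a Fixed Message Rate

**Theorem 7.** *Fix $K$, $\tau$ and $R>0$. As $S\to\infty$,*

$$
T^{\sf SIC}=O(1),\qquad T^{\sf CF}\sim T^{\sf SCF}\sim\frac{K\ln S}{\ln\ln S},\qquad T^{\sf JD}\sim\frac{K\ln S}{R}.
$$

*If the distance from $m$ to the integers stays bounded away from zero, then $T^{\sf SCF}-T^{\sf CF}\to1$.*

*Proof.* For SIC, use (8) with $M=0$ and the first bound of Lemma 1. For JD, use (8)–(10) with $M=\lfloor(1\pm\epsilon)C/R\rfloor$ and let $\epsilon\to0$.

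For C&F and SCF, (3) gives

$$
\sup_{L\ge m+K+2}Lq_L\to0. \tag{11}
$$

Together with (8), Corollary 5 and Lemma 6, this shows that $T\sim m$.

For the last claim, let $M=\lfloor m\rfloor$ for SCF and $M=\lfloor m\rfloor-1$ for C&F. Then $q_M\to1$ and $\delta\triangleq q_{M+1}\to0$. For $L\le M+K+3$ we have $q_L\le(1-\delta)\mathbf 1\{L\le M\}+\delta$. By (11),

$$
T\le(1-\delta)t_M+\delta\,t_{M+K+3}+o(1)=t_M+o(1).
$$

Evaluating $f$ at $\gamma_M$ gives

$$
T\ge t_M-3(1-q_M)-M(1-q_{M-2})-o(1).
$$

By Theorem 4, $1-q_{M-2}=O(M^{-2})$ for both receivers. Thus $T=t_M+o(1)$, and Lemma 6 completes the proof. ∎

### 5.3 Adjusting the Message Rate

A designer can also choose $R$. Resolving $M$ packets costs about $M\ln M$ nats in integer approximation. The randomness of the number of transmitters costs about $C\sqrt{\ln M/M}$ nats. The best rate balances these two losses.

**Theorem 8.** *Fix $K$ and $\tau$, and let $S\to\infty$. For both C&F and SCF,*

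$$
\sup_{R>0}RT=C-\big(3^{1/3}+o(1)\big)(C\ln C)^{2/3}.
$$

*For JD, the rate $R=1$ already gives $RT\ge C-O(\sqrt{C\ln C})$.*

*Proof.* The claim for JD follows from (8), (10) and Lemma 6. It suffices to prove the lower bound for C&F and the upper bound for SCF.

*Lower bound.* Take $M=\lceil(3C^2/(8\ln C))^{1/3}\rceil$ and choose $R$ so that $\nu_M=2M$. Then $MR=C-(1+o(1))M\ln M$ and $R\to\infty$. By Theorem 4, (8) and Lemma 6,

$$
RT\ge C-(1+o(1))\Big(M\ln M+C\sqrt{\ln M/M}\Big),
$$

which equals the claimed expression.

*Upper bound for $R\ge1$.* Let $M$ be the largest $L$ with $LRq_L>1$. If there is none, then $RT\le1$. Otherwise (8) gives $RT\le(t_M/M)MR+1$.

Since $M\le MR$, (9) implies $MR\le C+O(\ln C)$. If $M$ exceeds a constant depending only on $K$, the first term of (3) contributes at most $1/2$ to $MRq_M$, and so $\nu_M\ge C^{-O(1)}$. For every $M$ we therefore have

$$
MR\le C-M\ln M+O(M+\ln C).
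$$

Lemma 6 gives $1-t_M/M\ge cM^{-1/2}$ for all $M\ge1$. Fix a small $\epsilon>0$. If $M\le C^{2/3-\epsilon}$ or $M\ge C^{2/3+\epsilon}$, these bounds yield $C-RT\ge cC^{2/3+\epsilon/2}$. In the remaining range, the AM–GM inequality gives

$$
C-RT\ge(1-o(1))\Big(M\ln M+C\sqrt{\ln M/M}\Big)\ge(3-o(1))\Big(\frac{C\ln M}2\Big)^{2/3}.
$$

Now use $\ln M\ge(2/3-\epsilon)\ln C$ and let $\epsilon\to0$.

*Upper bound for $R<1$.* We show that $LRq_L\le C/2$ for all $L$, so that $RT\le C/2$. We may assume $LR>C/2$, and hence $L>C/2$.

Let $b$ be a large constant depending on $K$. Let $J$ consist of the first $\lceil0.99L\rceil$ columns with $\|h_l\|^2\le b$. By Hoeffding's inequality, except with probability $e^{-cL}$, this set exists and $H_JH_J^*\succeq(L/4)I$. On the channel $H_J$, each coordinate vector then satisfies

$$
Q(e_l)=1-h_l^*(S^{-1}I+H_JH_J^*)^{-1}h_l\ge1-4b/L\ge e^{-C/(2L)}>e^{-R}.
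$$

For the other coefficient vectors, apply Lemma 1 with $r=1$ to each of the at most $e^{0.06L}$ possible sets $J$. Since $S^K\le e^{2L}$, the union bound is $e^{-cL}$.

Thus, except with probability $e^{-cL}$, no equation is decodable on $H_J$. Then SCF fails on $H_J$, and hence on $H$. So $LRq_L\le Le^{-cL}\le C/2$. ∎

## 6. Conclusions

Under Rayleigh fading, with fixed $K$, a fixed rate and $S\to\infty$, the number of packets that SCF resolves is set by the root $m$ of (7). The threshold of C&F is one packet lower. The advantage of SCF over SIC observed in [1] grows without bound, while its closeness to JD does not persist at a fixed rate.

These results are asymptotic and concern the receivers of Definition 1 and the mean-field function $f$. The threshold grows slowly: with one antenna and a rate of one bit, (7) gives $m=10$ at about 42 dB. Explicit error bounds at moderate SNR remain open.

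## Appendix A. Proof of Lemma 1

As in [8], we use the law of the angle between a fixed integer vector and the channel. By (2), $Q(a)$ is at least the squared distance from $a$ to the row space of $H$. This is $\|a\|^2$ times a $\mathrm{Beta}(L-K,K)$ variable. So it is below $r$ with probability at most $L^{K-1}(r/\|a\|^2)^{L-K}$. Summing over the $4L$ vectors of norm one proves the first claim.

Also, $Q(a)<r$ implies $\|a\|^2\le X\triangleq r(1+S\|H\|^2)$, and $X$ is independent of the row space. The second expectation is therefore at most

$$
L^{K-1}r^{L-K}\,E\sum_{2\le\|a\|^2\le X}\|a\|^{-2(L-K)}.
$$

The number of $a$ with $\|a\|^2\le t$ is at most $(4L+1)^t$. By a volume comparison, it is also at most $\pi^L(\sqrt t+\sqrt L)^{2L}/L!$. We split the sum into three ranges.

- For $2\le\|a\|^2\le\sqrt L$, the first count bounds the sum by $2^{-L+o(L)}$.
- For $\sqrt L<\|a\|^2\le L^3$, the second count bounds it by $L^{-L/2+o(L)}$.
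- For $t>L^3$, the second count is at most $e^2\pi^Lt^L/L!$. Partial summation bounds the remaining sum by $e^2L\pi^LX^K/L!$.

The lemma follows from $EX^K=O((rSL)^K)$. ∎

## Appendix B. Proof of Proposition 2

We first prove that

$$
\Big|\tilde E\sum_{\Xi,\ \text{linearly independent}}\psi-\tilde E\sum_\Pi\psi\Big|\le e^{-c\sqrt L}. \tag{12}
$$

In (12) we allow $k\le2(\ln L)^2$ and support in $\|x_j\|^2\le\kappa^2$. The idea is to exchange the roles of users and equations, so that only a lattice of rank $k$ has to be controlled.

### B.1 Reduction to rank $k$

For $A\in\mathbb C^{k\times L}$, let $G=e^RA\Omega^{-1}A^*$. Put $s=e^{-R}/L$. Let $B\in\mathbb C^{k\times K}$ and $Z\in\mathbb C^{k\times L}$ be standard Gaussian matrices, independent of each other and of $H$. Consider

$$
A=\sqrt s\,(\sqrt S\,BH+Z). \tag{13}
$$

Given $H$, this matrix has density $p(A|H)=(\pi s)^{-kL}D^{-k}e^{-L\operatorname{tr}G}$. Given $B$, its columns are independent $\mathcal{CN}(0,\Sigma)$ vectors, where $\Sigma=s(I+SBB^*)$. We call this second density $p(A|B)$. Define

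$$
\phi(G,H)=\omega(H)\psi(G)(\pi s)^{kL}D^ke^{L\operatorname{tr}G}.
$$

We have $(\pi s)^LD=4\nu_HL!/L^L$, and $L\operatorname{tr}G\le k(L+3(\ln L)^2)$ on the support of $\psi$. Also, $\ln D$ has bounded gradient where $\omega>0$. So the supremum and the Lipschitz constant of $\phi$ are at most $\mathsf{qp}$.

Under (13), $G=L^{-1}(B,Z)P_H(B,Z)^*$, where $P_H$ is the orthogonal projection onto the kernel of the $K\times(K+L)$ matrix $(S^{-1/2}I,-H)$. Where $\omega>0$, the singular values of that matrix are at least one, so $P_H$ has bounded derivative in $H$.

Let $\varphi$ denote standard Gaussian densities, and set $g_B(H,Z)=\phi(G,H)\varphi(H)\varphi(Z)$. With Frobenius norms, almost everywhere,

$$
\|\nabla g_B\|\le\mathsf{qp}\,\big(1+\|B\|+\|(H,Z)\|\big)^2\varphi(H)\varphi(Z). \tag{14}
$$

Finally, put

$$
\Phi_B(A)=s^{-kL}\int g_B\big(H,\,A/\sqrt s-\sqrt S\,BH\big)\,dH.
$$

Then $E_B\Phi_B(A)=\tilde E\psi(G)$ and $|\Phi_B(A)|\le\mathsf{qp}\,p(A|B)$. Up to the common factor $4^{-k}$, the two terms of (12) are

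$$
E_B\sum_{A\in\mathbb Z[i]^{k\times L},\ \operatorname{rank}A=k}\Phi_B(A)\qquad\text{and}\qquad E_B\int\Phi_B(A)\,dA. \tag{15}
$$

Give integer rows $z\in\mathbb Z[i]^k$ the squared norm $\|z\|_B^2=z\Sigma z^*$. Put $\xi=e^{\sqrt L}$, and let $j(B)$ be the dimension of the complex span of the rows with $\|z\|_B^2\le\xi$.

### B.2 The case $j(B)=0$

Banaszczyk's theorem [18] states that, in real dimension $n$, the covering radius of a lattice times the minimum length of its dual is at most $n/2$. So the Voronoi cell $\mathcal V$ of $\mathbb Z[i]^k$ for the form $v^*\Sigma^{-1}v$ has radius at most $k/\sqrt\xi$.

Every matrix $A'$ with columns in $\mathcal V$ can therefore be written as

$$
A'=\sqrt s\,(\sqrt S\,BH'+Z'),\qquad \|(H',Z')\|\le\delta\triangleq k\sqrt{L/\xi}.
$$

After a translation of the integration variable, replacing $A$ by $A+A'$ in $\Phi_B$ shifts the argument of $g_B$ by $(H',Z')$. By (14),

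$$
|\Phi_B(A+A')-\Phi_B(A)|\le\delta\,\mathsf{qp}\,s^{-kL}\int\bar g_B\big(H,\,(A+A')/\sqrt s-\sqrt S\,BH\big)\,dH,
$$

where $\bar g_B(H,Z)=(1+\|B\|+\|(H,Z)\|)^2e^{2\delta\|(H,Z)\|}\varphi(H)\varphi(Z)$.

Integrate over $A'\in\mathcal V^L$, a fundamental domain of volume one, and sum over all integer $A$. This gives

$$
\Big|\sum_A\Phi_B(A)-\int\Phi_B\Big|\le\delta\,\mathsf{qp}\iint\bar g_B\,dH\,dZ.
$$

The double integral has expectation $L^{O(1)}$ over $B$. The resulting error in (15) is at most $e^{-c\sqrt L}$.

It remains to remove the matrices of rank less than $k$. By Poisson summation, the $\mathcal{CN}(0,\Sigma)$ density sums over $\mathbb Z[i]^k$ to $\sum_ze^{-\pi^2\|z\|_B^2}$. This is at most $1+1/L$ by a packing bound, since all nonzero $z$ have $\|z\|_B^2>\xi$.

In the same way, the density sums to at most $0.6$ over any subgroup of index two, because the dual of such a subgroup lies in $\frac12\mathbb Z[i]^k$. The integer points of any proper subspace lie in a subgroup of index two.

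If $\operatorname{rank}A<k$, then some $k-1$ columns span all the others. The sum of $p(A|B)$ over these matrices is thus at most $(2L)^k\,0.6^{L-k}\le e^{-cL}$.

### B.3 The case $j(B)\ge1$

Put $\alpha=e^{-R_0/2}$ and $\beta=(L/(\pi e\alpha))^L$. We claim that

$$
\sum_{\operatorname{rank}A=k}p(A|B)\le2e\,\beta^{j(B)},\qquad
\Pr(j(B)\ge j)\le\big[(9\xi/s)^{k+K}S^{-K}\big]^j. \tag{16}
$$

These bounds suffice. By (1) and (4), $\beta S^{-K}=L^{O(1)}e^{-L(R-R_0/2)}$. Also $\xi/s=Le^{R+\sqrt L}$. So $\beta(9\xi/s)^{k+K}S^{-K}\le e^{-R_0L/3}$, uniformly in $R\ge R_0$. Summing over $j\ge1$ shows that this case contributes at most $e^{-cL}$ to each term of (15).

*The probability bound.* A row with $\|z\|_B^2\le\xi$ satisfies $\|z\|^2\le\xi/s$ and $\|zB\|^2\le\xi/(sS)$. At most $(9\xi/s)^k$ integer rows meet the first condition.

If $j$ independent integer rows form a matrix $Y$, then $\det YY^*\ge1$. The density of $YB$ is therefore at most $\pi^{-jK}$. So all $j$ rows meet the second condition with probability at most $(\xi/(sS))^{jK}$. A union bound proves the second part of (16).

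*The mass bound.* Put $t=L^{-1/2}$. Choose rows $z_1,\dots,z_d$ greedily as follows. While the quotient of $\mathbb Z[i]^k$ by the chosen rows has a nonzero vector of squared quotient norm at most $t$, choose a shortest one. Lift it by size reduction, so that $\|z_l\|_B^2\le kt$.

The chosen rows extend to a basis. The final quotient lattice $\Lambda'$ has squared minimum greater than $t$, and $d\le j(B)$.

Change to this basis, which preserves the sum in (16). The leading $d\times d$ block $\Sigma_1$ of $\Sigma$ has trace at most $k^2t$. Its Schur complement is the Gram matrix of $\Lambda'$.

Factor $p(A|B)$ into the density of the first $d$ rows, denoted $A_1$, and the conditional density of the other rows. By Poisson summation, the second factor sums to at most $\vartheta^L$ for every $A_1$, where

$$
\vartheta=\sum_{z\in\Lambda'}e^{-\pi^2\|z\|^2}
$$

and the norm is the quotient norm.

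For the first factor, $A_1$ has rank $d$, so $\det A_1A_1^*\ge1$. With $X=\Sigma_1^{-1/2}A_1A_1^*\Sigma_1^{-1/2}$, this gives $(\det\Sigma_1)^{-1}\le\det X$. Apply the inequality $u^Le^{-\alpha u}\le(L/(e\alpha))^L$ to each eigenvalue of $X$. The density of $A_1$ satisfies

$$
\pi^{-dL}(\det\Sigma_1)^{-L}e^{-\operatorname{tr}X}\le\beta^de^{-(1-\alpha)\operatorname{tr}X}\le\beta^d\exp\big(-(1-\alpha)\sqrt L\,\|A_1\|_F^2/k^2\big).
$$

The right side sums over all integer $A_1$ to at most $2\beta^d$.

To bound $\vartheta$, note that vectors of $\Lambda'$ of squared norm at most $\xi/2$ have lifts of squared norm at most $\xi$. They therefore span a space of dimension at most $j'=j(B)-d$.

By packing, a subspace of complex dimension $n$ contains at most $(9u/t)^n$ vectors of $\Lambda'$ of squared norm at most $u$, for any $u\ge1$. The vectors of squared norm at most $\xi/2$ thus contribute exactly $1$ to $\vartheta$ if $j'=0$, and otherwise at most

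$$
\sum_{u=1}^\infty(9u\sqrt L)^{j'}e^{-\pi^2(u-1)}\le\big(O(k)\sqrt L\big)^{j'}\le L^{2j'/3}.
$$

The longer vectors contribute at most $1/L$, by the same packing bound with $n=k$. So $\vartheta^L\le eL^{2Lj'/3}\le e\beta^{j'}$. This proves (16), and with it (12).

### B.4 Dependent tuples

Let $\lambda_1$ be the minimum length of $\Lambda$. Lemma 1 with $r=ue^{-R}$ gives

$$
\Pr(\lambda_1^2<u)\le L^{O(1)}u^{L-K},\qquad 0<u\le1. \tag{17}
$$

Let $\Xi_\kappa$ be the set of points of $\Xi$ with $\|x\|^2\le\kappa$. Except with probability $e^{-cL}$, we have $\lambda_1^2\ge2/3$. Then no two points of $\Xi_\kappa$ are parallel, because a parallel pair would force $\lambda_1^2\le\kappa/2$.

Next consider pairs with squared norms in $[2/3,\kappa]$ and $|\langle\hat x,\hat y\rangle|>L^{-1/4}$. Majorize their indicator by a Lipschitz function supported on squared norms in $[1/2,\kappa^2]$ and correlations of at least $L^{-1/4}/2$. Its expected sum over $\Pi$ is at most $\mathsf{qp}\,(1-L^{-1/2}/4)^{L-1}$.

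By (12), except with probability $e^{-c\sqrt L}$, all correlations between distinct points of $\Xi_\kappa$ are at most $L^{-1/4}$. The Gram matrix of at most $L^{1/4}$ normalized points is then strictly diagonally dominant. This proves part (b).

For part (a), put $n=|\Xi_\kappa|$ and $l=2k$. Let $I_l$ count the independent ordered $l$-tuples in $\Xi_\kappa$. A subspace of dimension less than $l$ contains at most $n_0=(1+4/\lambda_1)^{2l}$ points of $\Xi_\kappa$. If $n\ge2n_0$, choosing points one at a time shows that $I_l\ge(n/2)^l$. In all cases,

$$
n^l\le2^l(I_l+n_0^l).
$$

Applying (12) to a Lipschitz majorant gives $\tilde EI_l\le\mathsf{qp}$. Since $l^2\le(L-K)/2$, (17) gives $En_0^l\le\mathsf{qp}$. Hence $\tilde En^{2k}\le\mathsf{qp}$.

Dependent $k$-tuples of distinct points occur only on the exceptional event of part (b). By Cauchy–Schwarz, they contribute at most $\mathsf{qp}\,e^{-c\sqrt L}$ to $\tilde E\sum_\Xi\psi$. Together with (12), this proves part (a). ∎

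## Appendix C. Proof of Lemma 6

For the ideal receiver, $\tau f$ is continuous, is less than $M$, and vanishes as $\gamma\to0$ and as $\gamma\to\infty$. Hence $t_M<M$.

Let $X_\gamma$ be Poisson with mean $\gamma$, and put

$$
g_M(\gamma)=\sum_{L\le M}Lp_\gamma(L)=\gamma\Pr(X_\gamma\le M-1).
$$

Let $\gamma_M$ maximize $g_M$, with maximum $g_M^*$.

For fixed $z>0$ and $\gamma=M-z\sqrt{M\ln M}$, Stirling's formula shows that both $\Pr(X_\gamma\ge M)$ and $\Pr(X_\gamma>M)$ equal $M^{-z^2/2+o(1)}$. Taking $z=1+\epsilon$ gives the lower bound on $g_M^*$.

For the upper bound take $z=1-\epsilon$. To the left of that point use $g_M(\gamma)\le\gamma$, and to the right use $g_M(\gamma)\le M\Pr(X_\gamma\le M)$. It follows that $g_M^*=M-(1+o(1))\sqrt{M\ln M}$.

Since $0\le\tau f(\gamma)-g_M(\gamma)\le\tau\gamma e^{-\gamma}$ and $g_M(\gamma)\le\gamma$, we also have $t_M=g_M^*+o(1)$.

The first-order condition at $\gamma=\gamma_M$ reads

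$$
Mp_\gamma(M)=\gamma p_\gamma(M-1)=\Pr(X_\gamma\le M-1)\le1.
$$

As $\gamma_M\ge g_M^*\ge M/2$, the last two terms of $g_M(\gamma_M)$ total at most $3$.

Finally, $g_{M+1}(\gamma)-g_M(\gamma)=\gamma p_\gamma(M)$. By the first-order conditions, this equals $g_M^*/M$ at $\gamma_M$ and is at most $1$ at $\gamma_{M+1}$. Therefore $g_M^*/M\le g_{M+1}^*-g_M^*\le1$, and $t_{M+1}-t_M\to1$. ∎
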